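# A short proof of energy-independent tomography of Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittel, Mele, Eisert and Mele showed that adaptive Gaussian measurements learn any $n$-mode Gaussian state to trace distance $\varepsilon$ from $O(n^3/\varepsilon^2)$ copies, after a preparatory stage whose number of rounds is doubly logarithmic in the energy. We give a short proof of this theorem, for the same algorithm and with slightly smaller constants. The longest part of the original argument is a perturbation bound obtained by expanding double commutators in the Fock basis. We derive this bound, with optimal constants, by differentiating the Wigner function and applying the Cauchy–Schwarz inequality. The progress made in each adaptive round follows from Heisenberg's relation for one pair of quadratures.

## Introduction

A bosonic Gaussian state is described by a mean vector and a covariance matrix, and heterodyne detection gives classical samples from which both can be estimated. Tomography asks for more: the reconstructed state must be close to the true one in trace distance. The first guarantees of this kind required a number of copies polynomial in the energy [2, 3], and they prompted a series of bounds relating trace distance to errors in the moments [2–4].

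Bittel, Mele, Eisert and Mele [1] removed almost all of this energy dependence by estimating and undoing the squeezing of the state over $O(\log\log E)$ rounds. It has since been shown that Gaussian measurements need $\Omega(n^3/\varepsilon^2)$ copies [5] and cannot avoid a $\log\log E$ term [6]. Collective non-Gaussian measurements achieve $\Theta(n^2/\varepsilon^2)$ [7], but that result concerns a different measurement model.

The algorithm of Ref. [1] is short, while its analysis depends on a perturbation bound whose proof takes several pages. Later work uses the algorithm as a subroutine [5], or extends it while quoting that bound [8, Fact 2.1]. A different bound is proved in Ref. [9] for covariance matrices strictly above the vacuum level, a condition that excludes pure states. We know of no simpler published proof of the general theorem. This suggests the question:

> *Does the theorem follow directly from elementary phase-space facts?*

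We show that it does, by two observations. First, the derivative of a Gaussian Wigner function $f$ is a linear combination of functions $\ell f$ and $(\ell^2-1)f$, where each $\ell$ is affine and is standard normal under $f$. The corresponding operators have trace norm bounded by absolute constants, however squeezed or mixed the state is. Second, if a covariance matrix is known up to a factor $\lambda$, then in the Williamson frame of the estimate, conjugate quadratures have variances within a factor $\lambda$ of each other. Heisenberg's relation then keeps both above $\lambda^{-1/2}$ in vacuum units.

The algorithm, the form of the perturbation bound, and the idea that each round takes a square root of the squeezing all come from Ref. [1]. Integrating the trace norm of a derivative along a segment of Gaussian states is the method of Ref. [3], where the derivative is written with commutators and bounded by Gaussian moments, and where the constant $1+\sqrt3$ already occurs. The rule that converts multiplication in phase space into an anticommutator is classical [13] and is used to compute symmetric logarithmic derivatives of Gaussian states [10]; see Ref. [11] for related derivative formulas. Our contribution is the shorter route through these ideas.

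We use the conventions of Ref. [1]. The quadratures $\hat R=(\hat x_1,\hat p_1,\dots,\hat x_n,\hat p_n)^\top$ obey $[\hat R_j,\hat R_k]=i\Omega_{jk}$, where $\Omega=\bigoplus_{j=1}^n\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. A covariance matrix is a real symmetric $V$ with $V+i\Omega\ge0$, and the vacuum has $V=\mathbb 1$. We write $\rho(V,m)$ for the Gaussian state with covariance matrix $V$ and mean $m$. Its energy is $E=\frac14\operatorname{Tr}V+\frac12\|m\|_2^2$. The trace distance is $D_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

## Results

### From heterodyne estimates to trace distance

The basic estimator slightly inflates the empirical covariance, so that $\hat V\ge V$ with high probability.

**Algorithm 1** (heterodyne estimation [1]). *Input:* $N$ copies of a Gaussian state and a failure probability $\delta$.

1. Set $\chi=\sqrt{2n}+\sqrt{2\log(2/\delta)}$, $s=\chi/\sqrt N$ and $\zeta=2s+2s^2$.
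2. Heterodyne every copy, obtaining $r_1,\dots,r_N\in\mathbb R^{2n}$.
3. Compute $\hat m=\frac1N\sum_j r_j$ and $\hat\Sigma=\frac1N\sum_j(r_j-\hat m)(r_j-\hat m)^\top$.
4. Return $\hat m$ and $\hat V=2\hat\Sigma/(1-\zeta)-\mathbb 1$.

The next bound converts errors in these moments into trace distance.

**Theorem 1** (Perturbation bound). *Any two $n$-mode Gaussian states satisfy*

$$
D_{\rm tr}\big(\rho(V,m),\rho(W,m')\big)\le\frac1{\sqrt2}\,\|V^{-1/2}(m-m')\|_2+\frac{1+\sqrt3}{16}\operatorname{Tr}\!\big[(V^{-1}+W^{-1})\,|V-W|\big].
$$

Theorem 2 of Ref. [1] is this inequality with the larger constants $1$ and $(1+\sqrt3)/8$.

### Adaptive tomography with doubly logarithmic energy dependence

Let $U_S$ be the Gaussian unitary associated with a symplectic matrix $S$.

**Algorithm 2** (adaptive unsqueezing [1]). *Input:* $kN_h+N_t$ copies of $\rho$ and a failure probability $\delta$.

1. Set $S=\mathbb 1$.
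2. For $i=1,\dots,k$: run Algorithm 1 on $N_h$ copies of $U_S\rho U_S^\dagger$ with failure probability $\delta/(2(k+1))$. Take a Williamson decomposition $S_iD_iS_i^\top$ of the estimated covariance matrix, and replace $S$ by $S_i^{-1}S$.
3. Run Algorithm 1 on $N_t$ copies of $U_S\rho U_S^\dagger$ with failure probability $\delta/2$, obtaining $\hat m$ and $\hat V$.
4. Return $\hat\rho=\rho(S^{-1}\hat VS^{-\top},S^{-1}\hat m)$.

A run in which some estimate is not a covariance matrix counts as a failure.

**Theorem 2** (Adaptive Gaussian state tomography). *Let $\varepsilon,\delta\in(0,1)$, let $\rho=\rho(V,m)$ be an $n$-mode Gaussian state, and let $k\ge0$ be an integer with $\|V^{-1}\|_\infty\le3^{2^k}$. Put*

$$
\chi_h=\sqrt{2n}+\sqrt{2\log(4(k+1)/\delta)},\qquad \chi_t=\sqrt{2n}+\sqrt{2\log(4/\delta)}.
$$

*For any integers $N_h\ge79\chi_h^2$ and $N_t\ge441\,n^2\chi_t^2/\varepsilon^2$, Algorithm 2 returns a Gaussian state with $D_{\rm tr}(\rho,\hat\rho)\le\varepsilon$ with probability at least $1-\delta$. The smallest such integers give a total of*

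$$
N\le80k\chi_h^2+\frac{442\,n^2}{\varepsilon^2}\chi_t^2
$$

*copies. If the energy is at most $E$, one may take $k=\lceil\log_2\log_2(4E)\rceil$. For fixed $\delta$ this gives*

$$
N=O\!\Big((n+\log\log\log E)\log\log E+\frac{n^3}{\varepsilon^2}\Big),
$$

*which is $O(n^3/\varepsilon^2)$ when $n\gtrsim\log\log E$.*

This contains the main theorem of Ref. [1] (Theorems 3 and 14 there). Its round count $k=\lceil\log_2\log_2\|V^{-1}\|_\infty\rceil$, read as $0$ when $\|V^{-1}\|_\infty\le2$, satisfies our hypothesis. Its sample sizes do too, since they have the constants $80$ and $21.5^2\le463$ in place of $79$ and $441$.

## Discussion

The table shows what each part of the proof replaces.

| Step | Ref. [1] | This proof |
|---|---|---|
| Perturbation bound | Derivative formula from Ref. [3], reduction to thermal states, Fock-basis expansions, block-matrix norm estimates | Derivative of a Gaussian density, then Cauchy–Schwarz |
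| One adaptive round | Matrix geometric mean, with its monotonicity and congruence properties | Heisenberg's relation for two quadratures |
| Iteration and final error | Nonlinear recurrence, eigenvalue count through the Euler decomposition, a numerically solved inequality | The map $a\mapsto\sqrt a$, then substitution |

The main saving comes from the choice of derivative formula. The commutator formula contains no inverse covariance matrix, so the factor $V^{-1}$ has to be recovered from cancellations between Fock-basis matrix elements. In the derivative of the Wigner function, that factor is present from the start.

The measurements are unchanged, so the discussion in Ref. [1] of their implementation with passive optics and offline squeezing is unaffected.

## Methods

The complete proof is in the supplemental material. Section I lists the textbook facts used. Section II proves Theorem 1. Section III bounds the statistical error of Algorithm 1, by the same standard concentration argument as in Ref. [1]. Section IV analyzes one adaptive round and proves Theorem 2. No result of Refs. [1–11] is assumed.

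## References

1. L. Bittel, F. A. Mele, J. Eisert and A. A. Mele, *Energy-independent tomography of Gaussian states*, arXiv:2508.14979.
2. F. A. Mele, A. A. Mele, L. Bittel, J. Eisert, V. Giovannetti, L. Lami, L. Leone and S. F. E. Oliviero, *Learning quantum states of continuous variable systems*, Nature Phys. **21**, 2002 (2025).
3. L. Bittel, F. A. Mele, A. A. Mele, S. Tirone and L. Lami, *Optimal estimates of trace distance between bosonic Gaussian states and applications to learning*, Quantum **9**, 1769 (2025).
4. A. S. Holevo, *On estimates of trace-norm distance between quantum Gaussian states*, arXiv:2408.11400.
5. Senrui Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen and J. Preskill, *What resources are needed for optimal learning of bosonic Gaussian states?*, arXiv:2603.18136.
6. Sitan Chen, W. Gong, Q. Ye and Z. Zhang, *The log log jam in Gaussian state tomography*, arXiv:2607.12983.
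7. Senrui Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter and F. Witteveen, *Optimal tomography of bosonic and fermionic Gaussian states*, arXiv:2607.11847.
8. A. Arulandu, Sitan Chen, Z. Chen, J. Li and E. Ma, *Finding Gaussian structure in bosonic states*, arXiv:2610.06810.
9. Senrui Chen, A. A. Mele, F. A. Mele and J. Preskill, *When are bosonic Gaussian states classical to learn?*, arXiv:2609.26705.
10. A. Monras, *Phase space formalism for quantum estimation of Gaussian states*, arXiv:1303.3682.
11. Z. Huang and M. M. Wilde, *Information geometry of bosonic Gaussian thermal states*, arXiv:2411.18268.
12. A. Serafini, *Quantum Continuous Variables* (CRC Press, 2017).
13. G. B. Folland, *Harmonic Analysis in Phase Space* (Princeton University Press, 1989).
14. M. J. Wainwright, *High-Dimensional Statistics* (Cambridge University Press, 2019).

---

# Supplemental material

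## I. Notation and standard facts

**Wigner functions** [12, 13]. An operator $T$ on $L^2(\mathbb R^n)$ with integral kernel $T(\cdot,\cdot)$ has Wigner function

$$
f_T(x,p)=(2\pi)^{-n}\int e^{-ip\cdot y}\,T(x+y/2,\,x-y/2)\,dy .
$$

By Plancherel's theorem, $T\mapsto f_T$ is a constant multiple of a unitary map from the Hilbert–Schmidt operators onto $L^2(\mathbb R^{2n})$. We denote its inverse by $\operatorname{Op}$. The state $\rho(V,m)$ equals $\operatorname{Op}(f)$, where

$$
f(r)=\frac{\exp\big(-(r-m)^\top V^{-1}(r-m)\big)}{\pi^n\sqrt{\det V}} \tag{S1}
$$

is the density of $\mathcal N(m,V/2)$. If $\ell$ is a real affine function, the observable $L=\ell(\hat R)$ has the same distribution in this state as $\ell$ has under $f$.

For every Schwartz function $g$,

$$
\operatorname{Op}(\ell g)=\tfrac12\big(L\operatorname{Op}(g)+\operatorname{Op}(g)L\big). \tag{S2}
$$

Indeed, $T\mapsto\frac12(\hat x_jT+T\hat x_j)$ multiplies $T(x+y/2,x-y/2)$ by $x_j$. The map $T\mapsto\frac12(\hat p_jT+T\hat p_j)$ acts on it as $-i\partial_{y_j}$, which becomes multiplication by $p_j$ after integration by parts. Gaussian states have Schwartz kernels, as do their products with polynomials in $\hat R$, so all the products below are well defined.

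**Gaussian operations** [12]. We have $U_S\rho(V,m)U_S^\dagger=\rho(SVS^\top,Sm)$. Every covariance matrix has a Williamson decomposition $SDS^\top$, with $S$ symplectic and $D=\bigoplus_jd_j\mathbb 1_2$. In particular, $\Omega^\top D\Omega=D$. Heterodyne detection of $\rho(V,m)$ samples from $\mathcal N(m,(V+\mathbb 1)/2)$.

**Heisenberg's relation.** For a unit vector $u$, the quadratures $u^\top\hat R$ and $(\Omega u)^\top\hat R$ are canonically conjugate. Hence

$$
(u^\top Vu)\,(u^\top\Omega^\top V\Omega u)\ge1. \tag{S3}
$$

It follows that $\|V^{-1}\|_\infty\le\|V\|_\infty\le\operatorname{Tr}V\le4E$.

**Gaussian concentration** [14, Theorems 2.26 and 6.1]. Let $G\in\mathbb R^{p\times q}$, with $p\ge q$, and $g\in\mathbb R^q$ each have independent standard normal entries. For $t\ge0$, each of the following events has probability at most $e^{-t^2/2}$:

$$
\sigma_{\min}(G)<\sqrt p-\sqrt q-t,\qquad \sigma_{\max}(G)>\sqrt p+\sqrt q+t,\qquad \|g\|_2>\sqrt q+t. \tag{S4}
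$$

Here $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values.

## II. Trace distance bounds from the Wigner function

**Lemma 3** (Two trace-norm estimates). *Let $\rho=\operatorname{Op}(f)$ be a Gaussian state, and let $\ell$ be a real affine function that is standard normal under $f$. Then*

$$
\|\operatorname{Op}(\ell f)\|_1\le1,\qquad \big\|\operatorname{Op}\big((\ell^2-1)f\big)\big\|_1\le\frac{1+\sqrt3}2 .
$$

*Proof.* Let $L=\ell(\hat R)$, and write $\langle\cdot\rangle$ for expectation in $\rho=\sum_ip_i|\psi_i\rangle\langle\psi_i|$. For real polynomials $A,B$ in $L$, the Cauchy–Schwarz inequality gives

$$
\|A\rho B\|_1\le\sum_ip_i\|A\psi_i\|\,\|B\psi_i\|\le\sqrt{\langle A^2\rangle\langle B^2\rangle}.
$$

Applying (S2) once and then twice, we get

$$
\operatorname{Op}(\ell f)=\tfrac12L\rho+\tfrac12\rho L,\qquad
\operatorname{Op}\big((\ell^2-1)f\big)=\tfrac12L\rho L+\tfrac14(L^2-2)\rho+\tfrac14\rho(L^2-2).
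$$

Since $L$ is standard normal, $\langle L^2\rangle=1$ and $\langle(L^2-2)^2\rangle=3-4+4=3$. The two trace norms are therefore at most $\frac12+\frac12$ and $\frac12+\frac{\sqrt3}4+\frac{\sqrt3}4$. ∎

*Proof of Theorem 1.* Consider Gaussian states $\rho_\alpha=\rho(V_\alpha,m_\alpha)=\operatorname{Op}(f_\alpha)$, for $\alpha\in[0,1]$, whose moments have constant derivatives $\dot V_\alpha=X$ and $\dot m_\alpha=v$. Let $X=\sum_jc_ju_ju_j^\top$ be a spectral decomposition. For $u\ne0$, define

$$
\|u\|_\alpha=\|V_\alpha^{-1/2}u\|_2,\qquad \ell_u(r)=\frac{\sqrt2\,u^\top V_\alpha^{-1}(r-m_\alpha)}{\|u\|_\alpha}.
$$

Each $\ell_u$ is standard normal under $f_\alpha$, because $f_\alpha$ has covariance $V_\alpha/2$. Differentiating the logarithm of (S1) gives

$$
\begin{aligned}
\frac{\dot f_\alpha}{f_\alpha}
&=2v^\top V_\alpha^{-1}(r-m_\alpha)+(r-m_\alpha)^\top V_\alpha^{-1}XV_\alpha^{-1}(r-m_\alpha)-\tfrac12\operatorname{Tr}[V_\alpha^{-1}X]\\
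&=\sqrt2\,\|v\|_\alpha\,\ell_v+\tfrac12\sum_jc_j\|u_j\|_\alpha^2\,(\ell_{u_j}^2-1),
\end{aligned}
$$

where the first term is absent if $v=0$. Multiply by $f_\alpha$ and apply Lemma 3 to each term. Since $\sum_j|c_j|\|u_j\|_\alpha^2=\operatorname{Tr}[V_\alpha^{-1}|X|]$, we obtain

$$
\|\dot\rho_\alpha\|_1\le\sqrt2\,\|V_\alpha^{-1/2}v\|_2+\frac{1+\sqrt3}4\operatorname{Tr}\big[V_\alpha^{-1}|X|\big]. \tag{S5}
$$

Here $\dot\rho_\alpha=\operatorname{Op}(\dot f_\alpha)$ is the derivative in Hilbert–Schmidt norm. It exists and is continuous because $\alpha\mapsto f_\alpha$ is continuously differentiable in $L^2$. Thus $\operatorname{Tr}[M(\rho_1-\rho_0)]=\int_0^1\operatorname{Tr}[M\dot\rho_\alpha]\,d\alpha$ for every finite-rank $M$. Taking the supremum over such $M$ with $\|M\|_\infty\le1$ shows that $\|\rho_1-\rho_0\|_1$ is at most the integral of the right side of (S5).

Now use two segments. Moving the mean from $m$ to $m'$ at fixed $V$ costs at most $\sqrt2\|V^{-1/2}(m-m')\|_2$ in trace norm. Next move along the covariance matrices $V_\alpha=(1-\alpha)V+\alpha W$ at fixed mean. Convexity of the matrix inverse gives $V_\alpha^{-1}\le(1-\alpha)V^{-1}+\alpha W^{-1}$, so this costs at most $\frac{1+\sqrt3}8\operatorname{Tr}[(V^{-1}+W^{-1})|V-W|]$. Add the two costs and divide by two. ∎

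**Remark 4.** Neither constant in Theorem 1 can be lowered. For the one-mode vacuum and $L=\sqrt2\,\hat x$, the operators in Lemma 3 are

$$
\tfrac12\big(|1\rangle\langle0|+|0\rangle\langle1|\big)\quad\text{and}\quad
\tfrac12|1\rangle\langle1|-\tfrac12|0\rangle\langle0|+\tfrac{\sqrt2}4\big(|2\rangle\langle0|+|0\rangle\langle2|\big),
$$

with trace norms exactly $1$ and $(1+\sqrt3)/2$. The theorem is therefore tight to first order when the vacuum is displaced along $x$, and when noise is added along $x$.

## III. Heterodyne estimation: Relative errors in the moments

**Lemma 5** (Error of Algorithm 1). *Run Algorithm 1 on $N\ge79\chi^2$ copies of $\rho(V,m)$, where $\|V^{-1}\|_\infty\le a$, and let $s=\chi/\sqrt N$. With probability at least $1-\delta$,*

$$
V\le\hat V\le\big[1+7.1\,(1+a)s\big]V,\qquad \|V^{-1/2}(\hat m-m)\|_2\le\sqrt{1+a}\;s .
$$

*On this event $\hat V$ is a covariance matrix, since $\hat V\ge V$.*

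*Proof.* Let $\Sigma=(V+\mathbb 1)/2$. The vectors $\Sigma^{-1/2}(r_j-m)$ are the rows of an $N\times2n$ standard Gaussian matrix. Multiply it on the left by an orthogonal matrix with first row $(1,\dots,1)/\sqrt N$. The result is again standard Gaussian. Its first row $g^\top$ and its remaining $(N-1)\times2n$ block $G$ satisfy

$$
g=\sqrt N\,\Sigma^{-1/2}(\hat m-m),\qquad G^\top G=N\,\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}.
$$

Use (S4) with $t=\sqrt{2\log(2/\delta)}$ for the first event and with $\sqrt2\,t$ for the other two. Except with probability $\delta/2+2(\delta/2)^2\le\delta$,

$$
\sigma_{\min}(G)\ge\sqrt{N-1}-\chi,\qquad \sigma_{\max}(G)\le\sqrt N+\sqrt2\chi,\qquad \|g\|_2\le\sqrt2\chi .
$$

As $1\le\chi\le\sqrt{N-1}$, the first bound gives $\sigma_{\min}(G)^2\ge N-2\chi\sqrt N\ge N(1-\zeta)$. Hence $(1-\zeta)\Sigma\le\hat\Sigma\le(1+\sqrt2s)^2\Sigma$. By the definition of $\hat V$,

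$$
0\le\hat V-V\le\frac{2+2\sqrt2+4s}{1-2s-2s^2}\;s\,(V+\mathbb 1)\le7.1\,s\,(V+\mathbb 1),
$$

where the last step uses $s\le79^{-1/2}<0.113$. The bound on $g$ reads $\|(V+\mathbb 1)^{-1/2}(\hat m-m)\|_2\le s$. Both claims now follow from $V+\mathbb 1\le(1+a)V$. ∎

## IV. Adaptive unsqueezing: Proof of the main theorem

**Lemma 6** (One round takes a square root). *Let $V$ be a covariance matrix, and suppose $V\le\hat V\le\lambda V$. If $\hat V=SDS^\top$ is a Williamson decomposition, then $V'=S^{-1}VS^{-\top}$ satisfies $\|V'^{-1}\|_\infty\le\sqrt\lambda$.*

*Proof.* The covariance matrix $V'$ obeys $V'\le D\le\lambda V'$. Therefore

$$
\Omega^\top V'\Omega\le\Omega^\top D\Omega=D\le\lambda V'.
$$

Inserting this into (S3) gives $\lambda\,(u^\top V'u)^2\ge1$ for every unit vector $u$. ∎

*Proof of Theorem 2.* Let $V_i$ be the true covariance matrix of $U_S\rho U_S^\dagger$ after $i$ rounds, so that $V_0=V$ and $V_{i+1}=S_{i+1}^{-1}V_iS_{i+1}^{-\top}$. Put $a_i=3^{2^{k-i}}$. Each call to Algorithm 1 uses fresh copies, so Lemma 5 applies conditionally on all earlier outcomes.

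*Adaptive rounds.* By hypothesis, $\|V_0^{-1}\|_\infty\le a_0$. Suppose that $\|V_i^{-1}\|_\infty\le a_i$ for some $i<k$. In the next round $7.1s\le7.1/\sqrt{79}<4/5$. Since $a_i\ge9$, Lemma 5 gives

$$
V_i\le\hat V\le\big[1+\tfrac45(1+a_i)\big]V_i\le a_iV_i,
$$

except with probability $\delta/(2(k+1))$. Lemma 6 then gives $\|V_{i+1}^{-1}\|_\infty\le\sqrt{a_i}=a_{i+1}$. By induction, $\|V_k^{-1}\|_\infty\le3$ with probability at least $1-\delta/2$.

*Final round.* Write $U_S\rho U_S^\dagger=\rho(V_k,m_k)$. Now $s\le\varepsilon/(21n)$, and Lemma 5 applies with $a=3$. Except with a further probability $\delta/2$,

$$
0\le\hat V-V_k\le28.4\,s\,V_k,\qquad \|V_k^{-1/2}(\hat m-m_k)\|_2\le2s .
$$

The output is $\hat\rho=U_S^\dagger\rho(\hat V,\hat m)U_S$. Unitary invariance, Theorem 1 and $\hat V^{-1}\le V_k^{-1}$ give

$$
\begin{aligned}
D_{\rm tr}(\rho,\hat\rho)
&\le\sqrt2\,s+\frac{1+\sqrt3}8\operatorname{Tr}\big[V_k^{-1}(\hat V-V_k)\big]\\
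&\le\sqrt2\,s+\frac{1+\sqrt3}8\cdot28.4\,s\cdot2n\\
&\le(1.5+19.4\,n)\,s\le21ns\le\varepsilon .
\end{aligned}
$$

The total failure probability is at most $\delta$.

*Number of copies.* Since $\chi_h,\chi_t\ge1$, rounding up gives $N_h\le80\chi_h^2$ and $N_t\le442\,n^2\chi_t^2/\varepsilon^2$. Thus

$$
N=O\!\Big(k\Big(n+\log\frac{k+1}\delta\Big)+\frac{n^2}{\varepsilon^2}\Big(n+\log\frac1\delta\Big)\Big).
$$

Finally, $\|V^{-1}\|_\infty\le4E$ and $4E\ge2n\ge2$, so $k=\lceil\log_2\log_2(4E)\rceil$ satisfies the hypothesis. Substituting it gives the stated dependence on the energy. ∎
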